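# The large-sample convergence rate of data augmentation for robit regression depends on the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Khare and Chakraborty proved that the data augmentation (DA) Markov chain for robit regression with a normal prior is trace class for every data set. We determine what happens to its eigenvalues as the sample size $n$ grows, with the number of predictors $p$ fixed and the model correctly specified. The usual Gaussian approximation predicts that the convergence rate tends to the fraction of missing information, whatever the prior. We show that this fails for every sufficiently diffuse prior, although the posterior is unimodal. For smooth covariate distributions, the limit is the larger of that fraction and $e^{-J}$, where $J$ is explicit and proportional to the degrees of freedom, the prior precision and the Bayes misclassification rate. The number of eigenvalues above any positive level less than $e^{-J}$ is of exact order $n^p/(\log n)^{p-1}$. We also treat models with an intercept. Finally, we show that the sandwich step removes all of these extra eigenvalues, leaving a limiting spectrum that does not involve the prior precision.

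**MSC:** 60J05, 60J22, 62F15.

**Keywords:** Markov chain Monte Carlo, robit regression, spectral gap, fraction of missing information, sandwich algorithm.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be binary responses with predictor vectors $x_1,\dots,x_n\in\mathbb R^p$ and design matrix $X$. The Bayesian robit model [1, 9] is
$$
\mathbb P(Y_i=1\mid\beta)=F(x_i^T\beta),\qquad \beta\sim\mathcal N_p(\beta_a,\Sigma_n^{-1}),
$$
where $F$ is the CDF of Student's $t$ distribution with $\nu>2$ degrees of freedom. Put $v_i=(2Y_i-1)x_i$, so that $v_i^T\beta>0$ when $\beta$ classifies observation $i$ correctly. The posterior density $\pi_n$ is proportional to $e^{-U_n}$, where
$$
U_n(\beta)=\tfrac12(\beta-\beta_a)^T\Sigma_n(\beta-\beta_a)-\sum_{i=1}^n\log F(v_i^T\beta).
$$
Roy [15] samples $\pi_n$ using latent variables $w=(z,\lambda)$. After a change of sign of $z_i$ whenever $Y_i=0$, his algorithm reads as follows.

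> **Algorithm 1.** One iteration of the robit DA chain from the state $\beta$.
>
> 1. Independently for each $i$, draw $z_i$ from the $t_\nu$ distribution with location $v_i^T\beta$ and scale 1, truncated to $(0,\infty)$. Put $e_i=z_i-v_i^T\beta$ and draw $\lambda_i\sim\mathrm{Gamma}\big(\frac{\nu+1}2,\frac{\nu+e_i^2}2\big)$.
> 2. Put $B=\Sigma_n+\sum_i\lambda_iv_iv_i^T$ and $\bar\beta=B^{-1}(\Sigma_n\beta_a+\sum_i\lambda_iz_iv_i)$. Draw the next state from $\mathcal N_p(\bar\beta,B^{-1})$.

Roy proved geometric ergodicity under conditions that include an upper bound on $n$. Mukherjee, Khare and Chakraborty [10] removed these conditions by showing that the Markov operator is always trace class. It therefore has eigenvalues $1=\alpha_{n,0}>\alpha_{n,1}\ge\alpha_{n,2}\ge\cdots\ge0$. The number $\alpha_{n,1}$ is the $L^2$ convergence rate, and no geometric bound in total variation can have a smaller rate [14]. Using [7], they also deduced that Roy's sandwich chain has no larger eigenvalues and at least one smaller one. These results do not give the size of the eigenvalues or of the improvement.

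There is a standard prediction for large $n$. Near the posterior mode, a DA chain is approximately a Gaussian autoregression whose rate is that of the EM algorithm, namely the fraction of missing information. See Sahu and Roberts [16], and van Dyk and Meng [19], who use the approximation to design algorithms. Kamatani [6] and Ascolani and Zanella [2] prove rigorous versions for chains with a good start. The latter also show by example that convergence of the targets need not imply convergence of the spectral gaps.

For probit regression, Qin and Hobert [12] prove that the rate stays bounded away from 1 as $n\to\infty$, even under a flat prior. Mixing time bounds for that chain appear in [3, 8]. The probit posterior is log-concave, and the robit posterior in general is not. We know of no result identifying the limiting rate of the robit chain.

We ask whether the prior washes out of the rate, as it does from the posterior. *It does not.* If the data follow the model with parameter $\beta_0$ and the covariates have a smooth density, then almost surely
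$$
\lim_{n\to\infty}\alpha_{n,1}=\max\left\{\mu_1,\ \exp\left(-\frac{\nu\,m_0\,\beta_0^T\Sigma\beta_0}{\mathbb E\big[(x^T\beta_0)^2F(|x^T\beta_0|)\big]}\right)\right\}.\tag{1.1}
$$
Here $\mu_1$ is the fraction of missing information, $\Sigma$ is the limiting prior precision, and $m_0=\mathbb EF(-|x^T\beta_0|)$ is the Bayes misclassification rate. We find the limit of every eigenvalue, and count those that the Gaussian approximation misses. We then prove that *the sandwich chain has no such eigenvalues*. As the prior becomes diffuse, the ratio of the two limiting spectral gaps therefore grows in proportion to the prior variance.

The second term in (1.1) comes from points at distance of order $\sqrt n$ from the mode. There the misclassified observations receive weights $\lambda_i\approx0$, and the chain moves like a random walk with drift. The pull of the likelihood decreases with distance, because $F$ has polynomial tails, while the pull of the prior increases. The total is weakest where they balance, and at that point the drift is of the same order as the noise.

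Random walk behaviour of Gibbs samplers in the tails was studied for fixed data by Papaspiliopoulos and Roberts [11]. Johndrow et al. [5] found a different large-sample slowdown, caused by increasingly imbalanced responses. Our plan of analysing one model operator in each region is borrowed from semiclassical analysis [17].

Section 2 treats the DA chain. Section 3 treats the sandwich chain and gives an example. Two supporting lemmas are proved in the appendix.

## 2 Large-sample spectrum of the DA chain

Let $(x_i,Y_i)$ be independent copies of $(x,Y)$, where $\mathbb P(Y=1\mid x)=F(x^T\beta_0)$ and $\beta_0\ne0$. Put $v=(2Y-1)x$. We keep $p,\nu,\beta_a$ fixed. The positive definite matrices $\Sigma_n$ may depend on the design, and are assumed to converge almost surely to a positive definite $\Sigma$. This covers a fixed prior, and Zellner's prior with covariance $\tau n(X^TX)^{-1}$. We use the following conditions.

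**(A)** $\mathbb E\|x\|^2<\infty$, and $\mathbb P(x^Tu=0)=0$ for every $u\neq0$. Also, $\mathbb P\{(x^Tu)(x^T\beta_0)<0\}>0$ for every $u\ne0$ that is not a positive multiple of $\beta_0$.

**(B)** $p\ge2$, and one of the following holds with a positive $C^1$ density $q$ satisfying $q+\|\nabla q\|\le Ce^{-c\|\cdot\|}$.

- **(B1)** $x$ has density $q$ on $\mathbb R^p$.
- **(B2)** $x=(1,\tilde x^T)^T$, where $\tilde x$ has density $q$ on $\mathbb R^{p-1}$, and $\beta_0$ is not a multiple of $\iota=(1,0,\dots,0)^T$.

Condition (B) implies (A). The intercept-only model also satisfies (A).

The complete-data information, the observed-data information and the EM rate matrix are
$$
\mathcal I_c=\mathbb E[xx^T],\qquad 
\mathcal I=\mathbb E\Big[\frac{F'(x^T\beta_0)^2\,xx^T}{F(x^T\beta_0)F(-x^T\beta_0)}\Big],\qquad M=I_p-\mathcal I_c^{-1}\mathcal I .
$$
Let $r_1,\dots,r_p\in[0,1)$ be the eigenvalues of $M$. Let $1=\mu_0>\mu_1\ge\cdots$ be the products $r_1^{k_1}\cdots r_p^{k_p}$ over integers $k_i\ge0$, listed with multiplicity.

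For $u\ne0$ define
$$
m(u)=\mathbb P(v^Tu<0),\qquad A(u)=\mathbb E[vv^T1_{\{v^Tu>0\}}],\qquad J(u)=\frac{\nu\, m(u)\,u^T\Sigma u}{u^TA(u)u}.
$$
Under (A), these are continuous functions of $u/\|u\|$, with $m>0$ and $A$ positive definite. The second term in (1.1) is $e^{-J(\beta_0)}$.

Finally, put $\psi=F'/F$ and $\eta(t)=-t\psi(t)$. With $t_i=v_i^T\beta$, define the computable quantities
$$
G_n(\beta)=\frac{\nabla U_n(\beta)}{\sqrt n},\qquad 
A_n(\beta)=\frac1n\Big\{\Sigma_n+\sum_i\Big(1-\frac{\eta(t_i)}\nu\Big)v_iv_i^T\Big\},
$$
$$
\Gamma_n=\tfrac14G_n^TA_n^{-1}G_n,\qquad \gamma_n=\inf_{\|\beta\|\ge n^{1/4}}\Gamma_n(\beta).
$$

**Theorem 1.** *Under (A), the following statements hold almost surely.*

*(i) For every $j\ge1$, $\ \alpha_{n,j}-\max\{\mu_j,e^{-\gamma_n}\}\to0$. Moreover,*
$$
0<\min_{u\neq0}J(u)\le\liminf\gamma_n\le\limsup\gamma_n\le J(\beta_0).
$$

*(ii) Suppose that $p=1$, or that (B1) holds, or that (B2) holds with $J(\pm\iota)\ge J(\beta_0)$. Then, for every $j\ge1$,*
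$$
\alpha_{n,j}\to\max\{\mu_j,\ e^{-J(\beta_0)}\}.
$$
*The condition on $J(\pm\iota)$ always holds for Zellner's prior.*

*(iii) Suppose that $p=1$ or that (B) holds. For $0<t<e^{-J(\beta_0)}$, let $N_n(t)$ be the number of eigenvalues exceeding $t$. There are positive constants $c,C$ such that, for large $n$,*
$$
c\,\frac{n^p}{(\log n)^{p-1}}\le N_n(t)\le Cn^p .
$$
*Under (B1), the upper bound improves to $Cn^p/(\log n)^{p-1}$.*

**Proof.** Steps I–III study the function $U_n$. Steps IV–V relate it to the Markov operator, and Steps VI–VIII prove the three assertions.

Write $k$ for the transition density and $K$ for the operator on $L^2(\pi_n)$. Then $K=P^*P$, where $Pf=\mathbb E[f(\beta)\mid w]$ under the joint posterior. Thus $\alpha_{n,j}=s_j(P)^2$, where $s_0\ge s_1\ge\cdots$ denote singular values. We often use $|s_j(P)-s_j(P')|\le\|P-P'\|$. The normal density is written $\phi_p(\cdot\,;\text{mean},\text{covariance})$. The positive constants $c,C$ may change from line to line.

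**Step I: Conditional moments and a uniform law of large numbers.** Put
$$
S=B(\beta-\bar\beta)=\Sigma_n(\beta-\beta_a)-\sum_i\lambda_ie_iv_i,\qquad H_n=n^{-1}\nabla^2U_n .
$$
Lemma A.1 gives
$$
\mathbb E[B/n\mid\beta]=A_n,\qquad \mathbb E[S/\sqrt n\mid\beta]=G_n,\qquad \operatorname{Var}(S/\sqrt n\mid\beta)=A_n-H_n.\tag{2.1}
$$

If $\zeta$ is continuous with finite limits at $\pm\infty$, and $h(v)$ is integrable, then almost surely
$$
\sup_\beta\Big|\frac1n\sum_i\zeta(v_i^T\beta)h(v_i)-\mathbb E[\zeta(v^T\beta)h(v)]\Big|\to0.\tag{2.2}
$$
Indeed, half-spaces form a Vapnik–Chervonenkis class, so the products of $h$ with their indicators obey a uniform strong law [18, Sections 2.4 and 2.6]. Approximating $\zeta$ uniformly by step functions gives (2.2). We fix a data sequence for which $\Sigma_n\to\Sigma$, $\max_{i\le n}\|v_i\|^2/n\to0$, and the countably many strong laws used below all hold.

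Every sequence $\beta_n$ has a subsequence of one of two kinds. In the first, $\beta_n\to\beta\in\mathbb R^p$, and (2.2) gives
$$
n^{-1}\nabla U_n(\beta_n)\to-\mathbb E[\psi(v^T\beta)v].
$$
In this case $H_n(\beta_n)$ converges, and $A_n(\beta_n)$ has a positive definite limit. When $\beta=\beta_0$, averaging over $Y$ shows that these limits are $\mathcal I$ and $\mathcal I_c$. In the second kind, $\|\beta_n\|\to\infty$ and $u_n=\beta_n/\|\beta_n\|\to u$. Then (2.2), Lemma A.1 and dominated convergence give
$$
A_n(\beta_n)\to A(u),\qquad H_n(\beta_n)\to0,\qquad \frac1n\sum_i\eta(v_i^T\beta_n)\to\nu m(u).\tag{2.3}
$$

Consequently there are $c_1,c_2>0$ with $2c_1I_p\preceq A_n(\beta)\preceq\frac12c_2I_p$ for all $\beta$ and all large $n$. The moments of $\lambda_i$ and $\lambda_ie_i$ are uniformly bounded, and $n^{-2}\sum_i\|v_i\|^4\to0$. Hence
$$
\sup_\beta\mathbb E\big[\|B/n-A_n\|^2\mid\beta\big]\to0,\qquad 
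\sup_\beta\mathbb E\big[\|S/\sqrt n-G_n\|^2\mid\beta\big]\le C.\tag{2.4}
$$

**Step II: Locating the points where $G_n$ is bounded.** For large $n$, we have $H_n\succeq cI_p$ on a fixed ball around $\beta_0$. Since $n^{-1}\nabla U_n(\beta_0)\to0$, this ball contains a unique critical point $\hat\beta_n$, and $\hat\beta_n\to\beta_0$. On the ball, $\|G_n(\beta)\|\ge c\sqrt n\|\beta-\hat\beta_n\|$.

Suppose that $G_n(\beta_n)$ is bounded. Along a subsequence of the first kind, the limit $\beta$ satisfies
$$
0=\mathbb E[\psi(v^T\beta)v]=\mathbb E\Big[\frac{F'(x^T\beta)\{F(x^T\beta_0)-F(x^T\beta)\}}{F(x^T\beta)F(-x^T\beta)}\,x\Big].
$$
The inner product of the right side with $\beta_0-\beta$ is positive unless $\beta=\beta_0$. So $\beta=\beta_0$, and $\sqrt n\|\beta_n-\hat\beta_n\|$ is bounded.

For the second kind, use the identity $\beta^T\nabla U_n(\beta)=\beta^T\Sigma_n(\beta-\beta_a)+\sum_i\eta(t_i)$. By (2.3), every sequence of this kind satisfies
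$$
u_n^TG_n(\beta_n)=\frac{\|\beta_n\|}{\sqrt n}\{u^T\Sigma u+o(1)\}+\frac{\sqrt n}{\|\beta_n\|}\{\nu m(u)+o(1)\}.\tag{2.5}
$$
Boundedness of $G_n(\beta_n)$ therefore keeps $\|\beta_n\|/\sqrt n$ away from $0$ and $\infty$. We conclude that for every $L$ there is a $T$ such that, for large $n$,
$$
W_n(L):=\{\|G_n\|\le L\}\subset\mathcal C_n(T)\cup\mathcal R_n(T),\tag{2.6}
$$
where
$$
\mathcal C_n(T)=\{\sqrt n\|\beta-\hat\beta_n\|\le T\},\qquad \mathcal R_n(T)=\{T^{-1}\le\|\beta\|/\sqrt n\le T\}.
$$

Call $(b,g)$ a *tail limit* if $\beta_n/\sqrt n\to b\ne0$ and $G_n(\beta_n)\to g$ along a subsequence, for some choice of $\beta_n$. Write $b=ru$ with $r=\|b\|$. The Cauchy–Schwarz inequality, (2.5) and the arithmetic-geometric mean inequality give
$$
\lim\Gamma_n(\beta_n)=\tfrac14g^TA(u)^{-1}g\ \ge\ \frac{\{r\,u^T\Sigma u+\nu m(u)/r\}^2}{4u^TA(u)u}\ \ge\ J(b).
$$
By (2.6), every sequence with $\|\beta_n\|\ge n^{1/4}$ and $\Gamma_n(\beta_n)$ bounded produces a tail limit. Therefore
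$$
\liminf\gamma_n\ge\inf\{J(b):(b,g)\text{ is a tail limit}\}\ge\min_uJ(u).\tag{2.7}
$$

**Step III: Points that attain the value $J(\beta_0)$.** Put $u_0=\beta_0/\|\beta_0\|$, so that $m(u_0)=m_0$. By (A), every other unit vector $u$ satisfies
$$
m(u)-m_0=\mathbb E\big[|2F(x^T\beta_0)-1|\,1_{\{(x^Tu)(x^T\beta_0)<0\}}\big]>0.
$$

Suppose that $\|\beta_n\|\ge c\sqrt n$ and $u_n\to u$. Apply (2.2) at the point $u_n\log n$, with a continuous $\zeta$ between $1_{(-\infty,-2]}$ and $1_{(-\infty,-1]}$. It shows that at least $\{m(u)-o(1)\}n$ indices have $v_i^T\beta_n\le-c\sqrt n/\log n$. By Lemma A.1(a),
$$
U_n(\beta_n)\ge\{\tfrac\nu2m(u)-o(1)\}\,n\log n.\tag{2.8}
$$
In the other direction, for $s>0$ the same lemma gives
$$
-\log F(s\,v_i^Tu_0)\le C+\nu\log(1+\|v_i\|)+\nu\,1_{\{v_i^Tu_0<0\}}\log(1+s).
$$
So if $r_n\to r>0$, then $U_n(r_n\sqrt n\,u_0)\le\{\frac\nu2m_0+o(1)\}\,n\log n$.

Let $a_0=u_0^TA(u_0)u_0$ and $\omega=A(u_0)u_0/a_0$, so that $\omega^Tu_0=1$. For $r>0$, let $\sqrt n\,b_n(r)$ minimize $U_n$ on the hyperplane $\{\omega^T\beta=r\sqrt n\}$. This hyperplane contains $r\sqrt n\,u_0$. If $r_n\to r$, the two bounds on $U_n$ force the direction of $b_n(r_n)$ to converge to $u_0$. Hence $b_n(r_n)\to ru_0$.

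At the minimizer, $G_n$ is a multiple of $\omega$, and (2.5) identifies the limit of that multiple. Since $\omega^TA(u_0)^{-1}\omega=1/a_0$, we obtain
$$
b_n(r)\to ru_0,\qquad \Gamma_n(\sqrt n\,b_n(r))\to\Gamma(r):=\frac{(r\,u_0^T\Sigma u_0+\nu m_0/r)^2}{4a_0},\tag{2.9}
$$
uniformly for $r$ in compact subsets of $(0,\infty)$. As $\min_r\Gamma(r)=J(\beta_0)$, it follows that $\limsup\gamma_n\le J(\beta_0)$.

**Step IV: Local limits of the transition density.** By reversibility, the isometry $f\mapsto f\sqrt{\pi_n}$ turns $K$ into the operator on $L^2(\mathbb R^p)$ with kernel $\{k(\beta,\beta')k(\beta',\beta)\}^{1/2}$. In the coordinates $\beta=\beta_n+h/\sqrt n$, this kernel becomes $\sigma_n(h,h')=\{k_n(h,h')k_n(h',h)\}^{1/2}$, where
$$
k_n(h,h')=n^{-p/2}k(\beta,\beta')=\mathbb E\big[\phi_p(h'-h;\,-\sqrt nB^{-1}S,\,nB^{-1})\mid\beta\big].
$$
The integrand is at most $\det(B/n)^{1/2}$. The determinant is affine in each of the independent variables $\lambda_i$, so $\mathbb E[\det(B/n)\mid\beta]=\det A_n\le C$. Thus the integrands are uniformly integrable, and $k_n\le C$.

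Suppose that $\beta_n=\hat\beta_n$, or that $\beta_n$ defines a tail limit. Let $g,A,H$ be the limits of $G_n,A_n,H_n$ at $\beta_n$. The limits $A$ and $H$ are unchanged by shifts of order $n^{-1/2}$, so $G_n(\beta_n+h/\sqrt n)\to g+Hh$. Since $n^{-3/2}\sum_i\|v_i\|^3\to0$, Lyapunov's central limit theorem and (2.1) give $S/\sqrt n\Rightarrow\mathcal N_p(g+Hh,A-H)$. Also $B/n\to A$ in probability. Hence, pointwise and boundedly,
$$
k_n(h,h')\to\phi_p\big(h'-h;\,-A^{-1}(g+Hh),\ 2A^{-1}-A^{-1}HA^{-1}\big).
$$
In particular, the kernels $\sigma_n$ converge in Hilbert–Schmidt norm on every ball.

*At the mode*, $(g,A,H)=(0,\mathcal I_c,\mathcal I)$. The limit is the autoregression of [6, 16], with matrix $M$ and stationary law $\mathcal N_p(0,\mathcal I^{-1})$. Diagonalizing the symmetric matrix $\mathcal I^{1/2}M\mathcal I^{-1/2}$ splits it into independent scalar autoregressions. By Mehler's formula, its operator is compact with eigenvalues $\mu_j$. The eigenvalues $\mu_j(T)$ of its compression to the ball of radius $T$ therefore satisfy
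$$
s_j(P1_{\mathcal C_n(T)})^2\to\mu_j(T)\quad(n\to\infty),\qquad \mu_j(T)\uparrow\mu_j\quad(T\to\infty).\tag{2.10}
$$

*At a tail limit*, $H=0$. Multiplying the two normal densities gives
$$
\sigma_n(h,h')\to e^{-g^TA^{-1}g/4}\,\phi_p(h'-h;0,2A^{-1}).
$$
Put $Z_n(L)=W_n(L)\cap\{\|\beta\|\ge n^{1/4}\}$. Every sequence of centres in $Z_n(L)$ has a subsequence defining a tail limit. The next two estimates therefore hold uniformly over centres $\beta\in Z_n(L)$.

First, for fixed $\ell$,
$$
\int_{\|h\|\le\ell}\sigma_n(0,h)\,dh\le e^{-\Gamma_n(\beta)}+o(1).\tag{2.11}
$$
Second, given $\epsilon\in(0,1)$, let $f_\beta\in L^2(\pi_n)$ be the unit vector corresponding to the normalized indicator of $\{\|h\|\le T_\epsilon\}$. Since $A\succeq c_1I_p$, we can choose $T_\epsilon$, depending only on $\epsilon$, $p$ and $c_1$, so that
$$
\|Pf_\beta\|^2\ge(1-\epsilon)e^{-\Gamma_n(\beta)}-o(1).\tag{2.12}
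$$

**Step V: Truncating the operator.** For an event $\mathcal E$ defined by $(\beta,w)$, let $P_{\mathcal E}f=\mathbb E[f(\beta)1_{\mathcal E}\mid w]$. By Cauchy–Schwarz, $(P_{\mathcal E}f)^2\le\mathbb P(\mathcal E\mid w)\,\mathbb E[f^21_{\mathcal E}\mid w]$. Taking expectations gives
$$
\|P_{\mathcal E}\|^2\le\sup_w\mathbb P(\mathcal E\mid w)\ \sup_\beta\mathbb P(\mathcal E\mid\beta).\tag{2.13}
$$

Fix $\epsilon\in(0,1)$ and choose $R$ with $\mathbb P(\chi^2_p>R^2)\le\epsilon^2$. Let $Q=P_{\mathcal E}$ for
$$
\mathcal E=\{S^TB^{-1}S\le R^2\}\cap\{c_1I_p\preceq B/n\preceq c_2I_p\}.
$$
Given $w$, the variable $S^TB^{-1}S$ is $\chi^2_p$. Given $\beta$, the condition on $B$ fails with probability $o(1)$, uniformly in $\beta$, by (2.4). On $\mathcal E$ we have $\|S/\sqrt n\|\le R\sqrt{c_2}$. So (2.4) and Chebyshev's inequality provide an $L$ with $\mathbb P(\mathcal E\mid\beta)\le\epsilon^2$ for $\beta\notin W_n(L)$. Applying (2.13) to these three facts, we get for large $n$
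$$
\|P-Q\|\le2\epsilon,\qquad \|Q1_{W_n(L)^c}\|\le\epsilon.\tag{2.14}
$$

On $\mathcal E$ we also have $\|\beta-\bar\beta\|\le R/\sqrt{c_1n}$, where $\bar\beta$ depends only on $w$. Put $\ell=2R/\sqrt{c_1}$. Then *functions whose supports are more than $\ell/\sqrt n$ apart have orthogonal images under $Q$.*

This gives a lower bound on the eigenvalues. Suppose that $N$ points satisfy $\|\beta\|\ge n^{1/4}$ and $\Gamma_n(\beta)\le\theta$, and are pairwise more than $(2T_\epsilon+\ell)/\sqrt n$ apart. Their functions $f_\beta$ are orthonormal and have orthogonal images under $Q$. Hence $s_{N-1}(Q)\ge\min\|Qf_\beta\|$, and (2.12) and (2.14) give
$$
\alpha_{n,N-1}^{1/2}\ge\{(1-\epsilon)e^{-\theta}\}^{1/2}-4\epsilon-o(1),\tag{2.15}
$$
uniformly in $N$ and in bounded $\theta$.

**Step VI: Proof of (i).** The bounds on $\gamma_n$ were proved in Steps II and III. Take $L$ from Step V and $T$ from (2.6), and write $\mathcal C=\mathcal C_n(T)$ and $Z=Z_n(L)$. For large $n$ we have $W_n(L)\subset\mathcal C\cup Z$, so $\|P-Q1_{\mathcal C\cup Z}\|\le3\epsilon$. The ranges of $Q1_{\mathcal C}$ and $Q1_Z$ are orthogonal. Therefore
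$$
s_j(P)\le\max\{s_j(P1_{\mathcal C}),\ \|Q1_Z\|\}+5\epsilon .
$$
The symmetrized kernel of $1_ZQ^*Q1_Z$ is nonnegative, is dominated by that of $K$, and vanishes when $\|\beta-\beta'\|>\ell/\sqrt n$. The norm of a symmetric nonnegative kernel is at most the supremum of its row integrals. So (2.11) gives $\|Q1_Z\|^2\le e^{-\gamma_n}+o(1)$. Using (2.10) and letting $\epsilon\to0$, we get
$$
\alpha_{n,j}\le\max\{\mu_j,e^{-\gamma_n}\}+o(1).
$$

For the reverse inequality, (2.10) gives $\liminf\alpha_{n,j}\ge\mu_j$. Next choose $\beta_n$ with $\|\beta_n\|\ge n^{1/4}$ and $\Gamma_n(\beta_n)\le\gamma_n+1/n$. Since $\gamma_n$ is bounded, $\|\beta_n\|$ is of order $\sqrt n$. By (2.3), shifts of order $n^{-1/2}$ change $\Gamma_n(\beta_n)$ by $o(1)$. Apply (2.15) to $j+1$ suitably spaced shifts of $\beta_n$ and let $\epsilon\to0$. This yields $\alpha_{n,j}\ge e^{-\gamma_n}-o(1)$.

**Step VII: Proof of (ii).** By (i) and (2.7), it suffices to show that $J(b)\ge J(\beta_0)$ at every tail limit. Let $\Omega=\mathbb R^p\setminus\{0\}$ under (B1), and $\Omega=\mathbb R^p\setminus\mathbb R\iota$ under (B2). Lemma A.2 shows that, locally uniformly on $\Omega$,
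$$
G_n(\sqrt n\,b)=-\tfrac\nu2(\log n)\,d(b)+O(1),\qquad d(b)=\int x\,\{2F(x^T\beta_0)-1\}\,q_{b,0}(dx).\tag{2.16}
$$
Here $q_{b,0}$ has a positive density on the hyperplane $\{x^Tb=0\}$ of the covariate space. Now $s\{2F(s)-1\}>0$ for $s\ne0$. So $\beta_0^Td(b)>0$ unless $x^T\beta_0$ vanishes on that hyperplane, which happens only if $b\in\mathbb R\beta_0$. Every tail limit thus has $b\in\mathbb R\beta_0$ or, under (B2), $b\in\mathbb R\iota$. When $p=1$, trivially $b\in\mathbb R\beta_0$.

It remains to check the direction $-\beta_0$. Write $t_0=x^T\beta_0$. We have $m(-\beta_0)=1-m_0>m_0$ and
$$
\beta_0^TA(-\beta_0)\beta_0=\mathbb E[t_0^2F(-|t_0|)]<\mathbb E[t_0^2F(|t_0|)]=\beta_0^TA(\beta_0)\beta_0 .
$$
Hence $J(-\beta_0)>J(\beta_0)$, which proves the limit.

For Zellner's prior, $\Sigma=\mathcal I_c/\tau$. Both $t_0^2$ and $F(|t_0|)$ increase with $|t_0|$, so $\mathbb E[t_0^2F(|t_0|)]\ge(1-m_0)\,\mathbb Et_0^2$. Consequently
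$$
J(\beta_0)\le\frac\nu\tau\,\frac{m_0}{1-m_0}\le\frac\nu\tau\,\frac{m(\pm\iota)}{1-m(\pm\iota)}=J(\pm\iota).
$$

**Step VIII: Proof of (iii).** Choose $J(\beta_0)<\theta'<\theta<-\log t$. Take $\epsilon$ so small that the right side of (2.15) exceeds $\sqrt t$ for large $n$. By (2.9), there is a compact interval of positive length on which $\Gamma_n(\sqrt n\,b_n(r))\le\theta'$ for large $n$. Also $\|b_n(r)-b_n(r')\|\ge|r-r'|/\|\omega\|$. If $p=1$, values of $r$ spaced $C/n$ apart give $cn$ points to which (2.15) applies.

Under (B), we can choose at least $c\log n$ values of $r$ for which the balls of radius $2\delta/\log n$ around $b_n(r)$ are disjoint. On these balls, $A_n(\sqrt n\,b)\to A(u_0)$ uniformly. By Lemma A.2, $G_n(\sqrt n\,b)$ varies by at most $C\delta+o(1)$ on each. So $\Gamma_n(\sqrt n\,b)\le\theta$ on them if $\delta$ is a small enough constant. Each concentric ball of half the radius contains $c(n/\log n)^p$ points that are more than $(2T_\epsilon+\ell)/n$ apart. Multiplying these points by $\sqrt n$ and applying (2.15) proves the lower bound.

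For the upper bound, take $3\epsilon<\sqrt t/2$ in Step V and write $W=W_n(L)$. By (2.14), $s_j(P)>\sqrt t$ implies $s_j(P1_W)>\sqrt t/2$. Since $k_n\le C$,
$$
N_n(t)\le\frac4t\|P1_W\|_{\rm HS}^2=\frac4t\int_Wk(\beta,\beta)\,d\beta\le Cn^{p/2}\operatorname{vol}(W).
$$
By (2.6), $\operatorname{vol}(W)\le Cn^{p/2}$, so $N_n(t)\le Cn^p$.

Now assume (B1), and let $T^{-1}\le\|b\|\le T$. Let $\beta_\perp$ be the projection of $\beta_0$ onto the hyperplane $b^\perp$, on which $x^T\beta_0=x^T\beta_\perp$. Restricting the integral in (2.16) to $\|x\|\le1$ gives $\beta_\perp^Td(b)\ge c\|\beta_\perp\|^2$. Thus $\|d(b)\|\ge c\|\beta_\perp\|$. By (2.16), every point of $W\cap\mathcal R_n(T)$ is within angle $C/\log n$ of $\beta_0$ or $-\beta_0$. Hence $\operatorname{vol}(W)\le Cn^{p/2}/(\log n)^{p-1}$, which completes the proof. ∎

The next statement follows at once from parts (i) and (iii), because $J$ is linear in $\Sigma$.

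**Corollary 1.** *Assume (A), and let $\Sigma=\sigma^{-2}\Sigma_0$ for a fixed positive definite $\Sigma_0$. There are constants $c,C>0$ such that, for every $\sigma\ge1$, almost surely*
$$
c\,\sigma^{-2}\le\liminf(1-\alpha_{n,1})\le\limsup(1-\alpha_{n,1})\le C\sigma^{-2}.
$$
*If $p=1$ or (B) holds, the trace of $K$ grows at least as fast as a positive multiple of $n^p/(\log n)^{p-1}$.*

**Remark.** The extra eigenvalues are not caused by extra modes. By (2.5) and (2.6), $\hat\beta_n$ is the only critical point of $U_n$ for large $n$. Also, (2.8) and the bound $U_n\le Cn$ on the unit ball give
$$
\pi_n(\mathcal R_n(T))\le n^{-\{\nu m_0/2-o(1)\}n}.
$$
A stationary run of realistic length will therefore not visit the slow region, and Theorem 1 is consistent with [2, 6]. The slow region does affect the spectral gap. It thus limits every rate bound obtained by drift and minorization, and it enters the quantity estimated by the trace-based method of [13].

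## 3 The sandwich chain and a numerical illustration

In this section $\beta_a=0$. The extra step of Roy's sandwich algorithm [15], also studied in [10], is then a Haar PX-DA step in the sense of [4].

> **Algorithm 2.** One iteration of the robit sandwich chain.
>
> 1. Draw $(z,\lambda)$ and compute $B$ and $\bar\beta$ as in Algorithm 1.
> 2. Put $D=\sum_i\lambda_iz_i^2-\bar\beta^TB\bar\beta$. Draw $\kappa>0$ with $\kappa^2\sim\mathrm{Gamma}(n/2,D/2)$, and replace $z$ by $\kappa z$.
> 3. Draw the next state from $\mathcal N_p(\kappa\bar\beta,B^{-1})$.

Let $1=\tilde\alpha_{n,0}\ge\tilde\alpha_{n,1}\ge\cdots$ be the eigenvalues of this chain. Define $\tilde\mu_j$ in the same way as $\mu_j$, with $M$ replaced by
$$
\tilde M=I_p-\big(\mathcal I_c^{-1}+\tfrac12\beta_0\beta_0^T\big)\mathcal I .
$$

**Theorem 2.** *Under (A), the eigenvalues of $\tilde M$ lie in $[0,1)$. Almost surely, $\tilde\alpha_{n,j}\to\tilde\mu_j$ for every $j$. In particular, the limits do not depend on $\Sigma$.*

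**Proof. Step I: A DA representation.** Let $\tilde w=(\lambda,z/\|z\|)$ and
$$
V=\sum_i\lambda_ie_i^2+\beta^T\Sigma_n\beta=D+S^TB^{-1}S .
$$
Given $\lambda$, the posterior density of $(\beta,z)$ on $\mathbb R^p\times\mathbb R^n_+$ is proportional to $e^{-V/2}$, and $D$ is a positive definite quadratic form in $z$. Polar coordinates in $z$ show that, given $\tilde w$, we have $D\sim\chi^2_n$ and $V\sim\chi^2_{n+p}$.

Step 2 of Algorithm 2 keeps $\tilde w$ and replaces $D$ by an independent $\chi^2_n$ variable. As in [4], the sandwich operator is therefore $\tilde P^*\tilde P$, where $\tilde Pf=\mathbb E[f(\beta)\mid\tilde w]$. We have $\|\tilde Pf\|\le\|Pf\|$, and (2.13) holds with $\tilde w$ in place of $w$.

**Step II: The slow region disappears.** By Lemma A.1,
$$
\mathbb E[V\mid\beta]=n+\beta^T\nabla U_n(\beta),\qquad \operatorname{Var}(V\mid\beta)\le Cn.\tag{3.1}
$$
By (2.5), $\beta^T\nabla U_n(\beta)\ge cn$ on $\mathcal R_n(T)$ for large $n$. So the event $\{V\le n+n^{2/3}\}$ has probability $o(1)$ given $\beta$, uniformly on $\mathcal R_n(T)$. Its complement has probability $o(1)$ given $\tilde w$, uniformly in $\tilde w$. Two applications of (2.13) yield $\|\tilde P1_{\mathcal R_n(T)}\|\to0$. Together with (2.6) and (2.14), this gives
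$$
\lim_{T\to\infty}\limsup_{n\to\infty}\|\tilde P-\tilde P1_{\mathcal C_n(T)}\|=0.\tag{3.2}
$$

**Step III: The limit at the mode.** At $\beta=\hat\beta_n+h/\sqrt n$, the rescaled transition density is
$$
\mathbb E[\phi_p(h'-h;\Delta_n,nB^{-1})\mid\beta],\qquad \Delta_n=\sqrt n(\kappa-1)\bar\beta-\sqrt nB^{-1}S .
$$
By (2.1), (2.2), (3.1) and Lyapunov's theorem, $n^{-1/2}(S,V-n)$ has a normal limit. Its mean is $(\mathcal Ih,\beta_0^T\mathcal Ih)$ and its covariance does not depend on $h$.

Further, $\bar\beta\to\beta_0$ in probability and $D=V+O_P(1)$. Since $\kappa^2=\chi^2_n/D$ with an independent numerator,
$$
\sqrt n(\kappa-1)=\frac{(\chi_n^2-n)-(V-n)}{2\sqrt n}+o_P(1).
$$
So $\Delta_n$ has a normal limit with mean $(\tilde M-I_p)h$ and covariance independent of $h$. As in Step IV of Theorem 1, the rescaled transition density converges boundedly to $\phi_p(h';\tilde Mh,\Xi)$ for some positive definite $\Xi$.

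Since $U_n(\hat\beta_n+h/\sqrt n)-U_n(\hat\beta_n)\to\frac12h^T\mathcal Ih$, detailed balance passes to the limit. The limit is thus reversible for $\mathcal N_p(0,\mathcal I^{-1})$, and $\Xi=\mathcal I^{-1}-\tilde M\mathcal I^{-1}\tilde M^T$. It follows that the symmetric matrix $\mathcal I^{1/2}\tilde M\mathcal I^{-1/2}$ has eigenvalues in $(-1,1)$. They are nonnegative, because the compression of the limiting operator to each ball is a limit of positive operators. Mehler's formula now gives (2.10) for $\tilde P$ and $\tilde\mu_j$, and (3.2) finishes the proof. ∎

### 3.1 An example

Take the intercept-only model with $\nu=3$, $\beta_0=1$ and prior $\mathcal N(0,\sigma^2)$. Here $F(1)\approx0.8045$ and $\mathcal I\approx0.2718$, so
$$
\mu_1\approx0.728,\qquad \tilde\mu_1\approx0.592,\qquad J(\beta_0)=\frac{3F(-1)}{\sigma^2F(1)}\approx\frac{0.729}{\sigma^2}.
$$
The Gaussian approximation gives the wrong limit once $\sigma^2$ exceeds about $2.3$. The table lists the limiting relaxation times $1/(1-\text{rate})$, evaluated from Theorems 1 and 2.

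| Prior variance $\sigma^2$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| DA chain, Gaussian prediction | 3.68 | 3.68 | 3.68 | 3.68 |
| DA chain, true limit | 3.68 | 14.2 | 138 | 1372 |
| Sandwich chain, true limit | 2.45 | 2.45 | 2.45 | 2.45 |

## Appendix A: Moment and gradient estimates

Let $\mathbb E_t$ denote expectation when $e$ has the $t_\nu$ distribution conditioned on $e>-t$, and $\lambda=\chi^2_{\nu+1}/(\nu+e^2)$ with an independent numerator. For $t=v_i^T\beta$, this is the law of $(e_i,\lambda_i)$ given $\beta$.

**Lemma A.1.**

*(a) We have $0<\psi(t)\le C/(1+|t|)$ and $|\log F(t)+\nu\log(1+\max\{-t,0\})|\le C$. Also $\eta(-\infty)=\nu$, $\eta(\infty)=0$ and $\psi'(\pm\infty)=0$.*

*(b) All joint moments of $(\lambda,\lambda e,\lambda e^2)$ are continuous in $t$ and have finite limits at $\pm\infty$. Moreover,*
$$
\mathbb E_t[\lambda e]=\psi(t),\quad \mathbb E_t[\lambda e^2]=1+\eta(t),\quad \mathbb E_t\lambda=1-\frac{\eta(t)}\nu,\quad \operatorname{Var}_t(\lambda e)=\mathbb E_t\lambda+\psi'(t).
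$$

**Proof.** We have $F'(t)\sim c|t|^{-\nu-1}$ as $|t|\to\infty$, and hence $F(t)\sim|t|F'(t)/\nu$ as $t\to-\infty$. Together with $\psi'=-\psi\{\psi+(\nu+1)t/(\nu+t^2)\}$, this gives (a).

The three variables in (b) are bounded in absolute value by a constant times the $\chi^2_{\nu+1}$ numerator. Their joint law is continuous in $t$. It tends to the untruncated law as $t\to\infty$, and to the law of $(0,0,\chi^2_{\nu+1})$ as $t\to-\infty$. This proves the first claim.

Differentiating the $t$ density gives
$$
F''(e)=-\mathbb E[\lambda e\mid e]\,F'(e),\qquad F'''(e)=\mathbb E[\lambda^2e^2-\lambda\mid e]\,F'(e).
$$
Integrate $-F''(e)$, $-eF''(e)$ and $F'''(e)$ over $(-t,\infty)$, and divide by $F(t)$. The results are
$$
\mathbb E_t[\lambda e]=\psi,\qquad \mathbb E_t[\lambda e^2]=1-t\psi,\qquad \mathbb E_t[\lambda^2e^2-\lambda]=\psi'+\psi^2 .
$$
Finally, $\mathbb E_t[\lambda(\nu+e^2)]=\nu+1$ gives the formula for $\mathbb E_t\lambda$. ∎

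Assume (B), let $b\in\Omega$, and choose a non-intercept coordinate $l$ with $b_l\ne0$. Parametrize the hyperplane $\{x^Tb=s\}$ of the covariate space by the other non-intercept coordinates. Let $q_{b,s}$ be the measure with density $q/|b_l|$ in these coordinates; it is a point mass if there are none. This is $q$ times surface measure, divided by the norm of the non-intercept part of $b$, so it does not depend on $l$. Define $d(b)$ as in (2.16).

**Lemma A.2.** *Under (B), almost surely, uniformly for $b,b'$ in any compact subset of $\Omega$,*
$$
G_n(\sqrt n\,b)=-\tfrac\nu2(\log n)\,d(b)+O(1),
$$
$$
\|G_n(\sqrt n\,b)-G_n(\sqrt n\,b')\|\le C(\log n)\|b-b'\|+o(1).
$$

**Proof.** By a countable covering, it suffices to work on a closed ball on which a fixed non-intercept coordinate $b_l$ does not vanish. We have
$$
G_n(\sqrt n\,b)=\Sigma_n\Big(b-\frac{\beta_a}{\sqrt n}\Big)-\Psi_n(b),\qquad \Psi_n(b)=\frac1{\sqrt n}\sum_i\psi(\sqrt n\,v_i^Tb)\,v_i .
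$$
The prior term is bounded and Lipschitz, uniformly in $n$. We treat the mean and the fluctuation of $\Psi_n$ in turn.

*The mean.* Changing variables from $x_l$ to $s=v^Tb$, separately for each value of $Y$, gives
$$
\mathbb E\Psi_n(b)=\int\sqrt n\,\psi(\sqrt n\,s)\,d(b,s)\,ds,
$$
where
$$
d(b,s)=\int xF(x^T\beta_0)\,q_{b,s}(dx)-\int xF(-x^T\beta_0)\,q_{b,-s}(dx).
$$
Note that $d(b,0)=d(b)$. On both hyperplanes, $\|x\|\ge|s|/\|b\|$. The bound on $q$ and $\nabla q$ therefore allows differentiation under the integral sign. It shows that $d$ and its first derivatives in $(b,s)$ are $O(e^{-c|s|})$, uniformly on the ball.

By Lemma A.1(a), $\sqrt n\,\psi(\sqrt n\,s)\le C/|s|$ and
$$
\int_{-1}^1\sqrt n\,\psi(\sqrt n\,s)\,ds=\log\frac{F(\sqrt n)}{F(-\sqrt n)}=\frac\nu2\log n+O(1).
$$
The range $|s|>1$ contributes $O(1)$ to $\mathbb E\Psi_n(b)$. Replacing $d(b,s)$ by $d(b,0)$ on $|s|\le1$ also costs $O(1)$. Thus $\mathbb E\Psi_n(b)=\frac\nu2(\log n)\,d(b)+O(1)$. The same bounds show that the derivative of $\mathbb E\Psi_n$ is $O(\log n)$.

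*The fluctuation.* Put $\xi_i(b)=\psi(\sqrt n\,v_i^Tb)\,v_i\,1_{\{\|v_i\|\le\log^2n\}}$. By the exponential tail of $q$ and the Borel–Cantelli lemma, almost surely all $n$ indicators equal 1 for large $n$. The truncation changes $\mathbb E\Psi_n$ by $o(1)$, uniformly in $b$.

We have $\|\xi_i\|\le C\log^2n$, and the same change of variables gives
$$
\mathbb E\|\xi_i(b)\|^2\le C\int\psi(\sqrt n\,s)^2\,ds\le Cn^{-1/2}.
$$
Bernstein's inequality, applied to each coordinate, yields
$$
\mathbb P\Big(\Big\|\sum_i\{\xi_i(b)-\mathbb E\xi_i(b)\}\Big\|>n^{1/3}\Big)\le2p\,e^{-cn^{1/6}}.
$$
Take a grid in the ball with mesh $n^{-2}$ and $O(n^{2p})$ points. Each $\xi_i$ is Lipschitz with constant $C\sqrt n\log^4n$, so moving to the nearest grid point changes the centred sum by $o(1)$. A union bound and the Borel–Cantelli lemma give $\sup_b\|\Psi_n(b)-\mathbb E\Psi_n(b)\|\to0$ almost surely. Both assertions follow. ∎
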